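# A Conditional Dichotomy for Subgoal Ordering over All Classes of Rule Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer algorithm of Ledeniov and Markovitch exploits the pattern of shared variables in a rule body to find a cheapest subgoal ordering. We ask how much any algorithm can gain from this pattern. We assume that each subgoal binds all its variables, and that its cost and number of solutions depend only on its binding pattern. Let $\beta$ count the sets of subgoals that can be listed so that each member binds a new shared variable. We give an ordering algorithm that uses $O(n^2\beta^2)$ arithmetic operations on $n$ subgoals. Under a non-uniform Exponential Time Hypothesis, we prove that *every* body requires worst-case time $\beta^{\Omega(1)}$, up to a factor polynomial in its length. Under this hypothesis, a class of bodies can therefore be ordered in polynomial time if and only if $\beta$ is polynomially bounded on it. The general lower bound allows arbitrary estimates of cost and number of solutions, written in binary. If the arity or the number of occurrences of each variable is bounded, it holds even for the exact values of pure Prolog programs.

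## 1. Introduction

A logic interpreter can save a great deal of work by reordering the subgoals of a rule, but the search for a good order takes time too. Smith and Genesereth (1985) gave an exponential search procedure for arbitrary rule bodies. Natarajan (1987) showed that sorting suffices when no variables are shared.

Ledeniov and Markovitch (1998) generalized both methods in their divide-and-conquer (DAC) algorithm. For $n$ subgoals with a fixed number $v$ of shared variables, they bound its time by $O(n^{v+1}\log n)$, and they expect it to be efficient when dependencies are sparse. This leaves two questions. Must the exponent grow with $v$? And which patterns of variable sharing allow fast ordering at all? Known hardness results, reviewed in Section 2.3, show that difficult patterns exist, but do not classify them.

In this paper we answer both questions, for subgoals that bind all their variables and whose control values (cost and number of solutions) depend only on binding patterns. The answers involve one parameter of the body, its number $\beta$ of *binder sets*.

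- A minimal ordering can be found with $O(n^2\beta^2)$ arithmetic operations. This is polynomial on some classes where the DAC algorithm is not.
- Under a non-uniform Exponential Time Hypothesis (ETH), this bound is tight up to a polynomial for every body, when arbitrary control values are allowed.
- For bodies of bounded arity, or with a bounded number of occurrences per variable, the same is true for the exact control values of pure Prolog programs.
- Under the ordinary ETH, the exponent in the DAC bound cannot be reduced to $o(v)$, even for unary subgoals. Ordering is NP-hard even when the dependence graph is a matching.

All the lower bounds concern exact minimization, with control values written in binary.

Section 2 defines the problem and the parameter. Section 3 gives the algorithm, and Section 4 constructs hard instances on a prescribed body. Section 5 derives the dichotomy, and Section 6 discusses its scope.

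## 2. Background: Subgoal Ordering and Binder Sets

We first fix the cost model, then define binder sets and review earlier work.

### 2.1 Conventions and Assumptions

Logarithms have base 2, and $\|$ denotes concatenation. A *body* $\mathcal S$ is a set of $n$ subgoals with distinct predicate symbols. The arguments of each subgoal are distinct variables. The length of the text of $\mathcal S$ is $\ell$.

A variable $X$ is *shared* if the number $d_X$ of subgoals containing it is at least 2. We write $var(A)$ for the shared variables of a subgoal $A$, and extend this notation to sets by union.

We make two assumptions, both used by Ledeniov and Markovitch in their experiments on real domains.

1. The proof of a subgoal binds all its variables.
2. The cost $c(A,M)$ and the number of solutions $s(A,M)$ of a subgoal $A$ depend only on its *binding pattern*, the set $M\subseteq var(A)$ of variables that are bound when it is called.

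An *instance* consists of a body and these *control values*, which are positive rationals. Formally, they are supplied by a circuit that maps $(A,M)$ to the two numbers. Tables and regression trees over binding patterns are special cases.

If the $i$-th subgoal of an ordering $\vec O$ has values $c_i$ and $s_i$ in its position, the cost of finding all solutions is

$$Cost(\vec O)=\sum_{i=1}^n N_{i-1}\,c_i,\qquad N_i=s_1s_2\cdots s_i,\quad N_0=1. \tag{1}$$

An ordering is *minimal* if no ordering costs less.

An instance is *exact* if it comes with a pure Prolog program, without recursion or function symbols, for which $c$ and $s$ are the true numbers of unifications and solutions of every call in every ordering. As in the examples of Ledeniov and Markovitch, a call attempts one unification for each clause of its predicate, and solutions are counted with multiplicity. Exact instances satisfy the assumptions under which the DAC algorithm is correct. Other instances model estimates, such as those obtained by learning.

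### 2.2 Binder Sets

**Definition:** In a sequence of distinct subgoals, a member is a *binder* if it contains a shared variable that occurs in no earlier member. Otherwise it is a *follower*. A *binder set* is a subset of $\mathcal S$ that can be listed so that all its members are binders. We denote the number of binder sets by $\beta$, and the largest size of a binder set by $\gamma$.

The binders of any sequence form a binder set, and subsets of binder sets are binder sets. A binder set is determined by naming, for each shared variable, the member that binds it, if there is one. Hence

$$2^\gamma\le\beta\le\min\Big\{2^n,\ (n+1)^\gamma,\ \prod_{X\text{ shared}}(d_X+1)\Big\}. \tag{2}$$

**Example 1** The body $\{a,b,c(X),d(X),e(X)\}$ has four binder sets: the empty set and the three singletons that contain $X$. If each of $v$ variables occurs in $d\ge2$ unary subgoals, then $\beta=(d+1)^v$. If every two of $k$ subgoals share a variable that occurs nowhere else, and there are no other shared variables, then $\beta=2^k-1$.

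### 2.3 Related Work

The closest hardness results concern database joins. Ibaraki and Kameda (1984) proved that choosing a sequence of joins is NP-hard. Cluet and Moerkotte (1995) proved this for star queries when cross products are allowed. Chatterji, Evani, Ganguly, and Yemmanuru (2002) proved strong inapproximability results. In these reductions, the query is chosen by the reduction.

Scheufele and Moerkotte (1997) proved that choosing a *bushy* plan with cross products is NP-hard regardless of the query graph; see also Ottavy et al. (2026). No such statement can hold for sequences unless P = NP, because independent subgoals can be sorted.

Binder sets are the sets underlying the legal hyperedge sequences of Brešar, Gologranc, Milanič, Rall, and Rizzi (2014), and $\gamma$ is their Grundy covering number.

## 3. An Ordering Algorithm Based on Binder Sets

Dynamic programming over all $2^n$ subsets of the body finds a minimal ordering. In this section we show that $(n+1)\beta^2$ subsets are enough.

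### 3.1 The Prefixes of a Minimal Ordering

For a non-empty segment $\vec Y$ of an ordering, let $s(\vec Y)$ be the product of its numbers of solutions. Let $c(\vec Y)$ be its cost by Equation 1, using the values that its members have in their positions. Put $cn(\vec Y)=(s(\vec Y)-1)/c(\vec Y)$. The following exchange rule is classical (Simon & Kadane, 1975; Ledeniov & Markovitch, 1998, Lemma 2).

**Lemma 1** *Suppose that replacing $\vec Y_1\|\vec Y_2$ by $\vec Y_2\|\vec Y_1$ in an ordering changes no binding pattern. Then the change in cost has the sign of $cn(\vec Y_2)-cn(\vec Y_1)$.*

**Proof:** By Equation 1, the change is a positive multiple of $c(\vec Y_1)(s(\vec Y_2)-1)-c(\vec Y_2)(s(\vec Y_1)-1)$. □

Number the subgoals $A_1,\dots,A_n$ in non-decreasing order of the $cn$ values that they have when all their shared variables are bound. The *canonical ordering* is the minimal ordering whose sequence of indices is lexicographically first.

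**Lemma 2** *Let $A_i$ be a follower in the canonical ordering, and let $j<i$. If every variable of $var(A_j)$ occurs before $A_i$, then $A_j$ precedes $A_i$.*

**Proof:** Otherwise the ordering has the form $\vec X\|A_i\|\vec Y\|A_j\|\vec Z$. The prefix $\vec X$ binds all shared variables of $A_i$ and $A_j$. Permuting the three pieces $A_i$, $\vec Y$, $A_j$ therefore changes no binding pattern.

If $\vec Y$ is empty, exchanging $A_i$ and $A_j$ does not increase the cost, by Lemma 1. If it is not empty, minimality and the numbering give

$$cn(A_i)\le cn(\vec Y)\le cn(A_j)\le cn(A_i).$$

All three values are equal, so three transpositions exchange $A_i$ and $A_j$ at no cost. In both cases we obtain a lexicographically earlier minimal ordering, a contradiction. □

For a set $\mathcal C$ of subgoals, let $\mathcal C_{>j}$ consist of its members with index greater than $j$. For binder sets $\mathcal B,\mathcal C$ and $0\le p\le n$, define

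$$U(\mathcal B,\mathcal C,p)=\mathcal B\cup\mathcal C\cup\{A_j: j\le p,\ var(A_j)\subseteq var(\mathcal C_{>j})\}.$$

**Lemma 3** *The subgoals of each prefix of the canonical ordering form a set $U(\mathcal B,\mathcal C,p)$.*

**Proof:** Let $\mathcal B$ be the binders of the prefix and $\mathcal T$ its followers. Let $p$ be the largest index in $\mathcal T$, or 0 if $\mathcal T$ is empty. List $\mathcal T$ by itself in decreasing order of index, and let $\mathcal C$ be the binders of this new sequence. Then $var(\mathcal C_{>j})=var(\mathcal T_{>j})$ for every $j$.

Every $A_j\in\mathcal T\setminus\mathcal C$ satisfies $j\le p$ and $var(A_j)\subseteq var(\mathcal T_{>j})$. Thus the prefix is contained in $U(\mathcal B,\mathcal C,p)$.

Conversely, let $j\le p$ and $var(A_j)\subseteq var(\mathcal T_{>j})$. If $j=p$, then $A_j\in\mathcal T$. Otherwise, let $A_i$ be the member of $\mathcal T_{>j}$ that comes last in the canonical ordering. Since $A_i$ is a follower, all of $var(\mathcal T_{>j})$ occurs before it. By Lemma 2, $A_j$ precedes $A_i$ and so lies in the prefix. □

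### 3.2 The Algorithm and Its Correctness

**Algorithm 1**

1. Sort the subgoals by their fully bound $cn$ values.
2. Generate all binder sets. Start from $\emptyset$, and extend each set $\mathcal B$ by every $A$ with $var(A)\not\subseteq var(\mathcal B)$, discarding duplicates.
3. Form the family $\mathcal P$ of all sets $U(\mathcal B,\mathcal C,p)$.
4. Put $V(\mathcal S)=0$. For the other $\mathcal U\in\mathcal P$, in decreasing order of size, compute
$$V(\mathcal U)=\min_{A\notin\mathcal U,\ \mathcal U\cup\{A\}\in\mathcal P}\big[c(A,M)+s(A,M)\,V(\mathcal U\cup\{A\})\big],$$
where $M=var(A)\cap var(\mathcal U)$ and an empty minimum is $\infty$.
5. Follow the minimizing choices from $\emptyset$ and return the resulting ordering.

**Theorem 1** *Algorithm 1 finds a minimal ordering of every instance. It uses $O(n^2\beta^2)$ arithmetic operations and look-ups of control values, and $\beta^2\ell^{O(1)}$ other steps.*

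**Proof:** By Equation 1, Step 4 minimizes the cost over the orderings whose prefixes all lie in $\mathcal P$. These include the canonical ordering, by Lemma 3. The family $\mathcal P$ has at most $(n+1)\beta^2$ members, each with at most $n$ extensions. □

**Example 2** Take the last body of Example 1 with $k=\lfloor\log n\rfloor$, and add $n-k$ independent subgoals. Then $\beta<n$, so Algorithm 1 is polynomial. If all control values are equal, the DAC algorithm forms no blocks and rejects no candidate. It builds $k!=n^{\Theta(\log\log n)}$ candidates at the root, even if identical nodes of its divisibility tree are merged.

## 4. Hard Instances on a Prescribed Body

We now fix an arbitrary body and encode a hard problem in its control values alone. After some common preparation we give three reductions. The first two produce exact instances.

### 4.1 Product Problems

A *product problem* consists of positive integers $w_1,\dots,w_m$, called *items*, and a squarefree positive integer $t$. It is *solvable* if $t$ is the product of a subset of the items. Since $t$ is squarefree, allowing an item to be used several times does not change the answer.

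The next lemma is the standard encoding of exact cover by primes (see Garey & Johnson, 1979).

**Lemma 4** *A 3-CNF formula with $C$ clauses can be converted in polynomial time into a product problem with $13C$ items that is solvable iff the formula is satisfiable.*

**Proof:** Assign distinct primes to the variables that occur, to the clauses, and to the occurrences of literals. Let $t$ be the product of these primes. Create two kinds of items:

- For each variable and truth value, multiply the prime of the variable by the primes of the occurrences that this value makes false.
- For each clause and each non-empty set of its occurrences, multiply the prime of the clause by the primes of that set.

A subset with product $t$ selects one value for each variable and exhibits a true occurrence in each clause. Conversely, a satisfying assignment gives such a subset, using the set of all true occurrences in each clause. There are at most $6C+7C$ items, and we pad with items equal to 1. □

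**Definition:** A *reduction* is a polynomial-time procedure that receives a body $\mathcal S$, a *layout*, and a product problem. It returns an instance with body $\mathcal S$ and a threshold $\theta$, such that some ordering costs at most $\theta$ iff the product problem is solvable. A layout is auxiliary data of length $\ell^{O(1)}$ that depends only on $\mathcal S$. It fixes the number $m$ of items, called its *capacity*.

Each reduction tests whether a positive integer $Z$ equals $t$ by means of the identity

$$\frac{t^2}{Z}+Z=2t+\frac{(Z-t)^2}{Z}. \tag{3}$$

If $Z\ne t$, the last term is at least $1/Z$.

### 4.2 Levels and Their Realization by Programs

Suppose that along an ordering $s_i\ge1$ and $c_i=\rho_i(s_i-1)+o_i$, where $\rho_i\ge0$ and $o_i>0$. We call $\rho_i$ the *level* and $o_i$ the *overhead*. A subgoal with $s_i=1$ may be assigned any level. Define

$$Area=\int_0^\infty\Big(\prod_{i:\ \rho_i>r}s_i-1\Big)\,dr.$$

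**Lemma 5** *We have $Cost>Area$. If the levels are non-increasing along the ordering, then $Cost=Area+\sum_iN_{i-1}o_i$.*

**Proof:** Equation 1 gives

$$Cost-\sum_iN_{i-1}o_i=\int_0^\infty\sum_{i:\ \rho_i>r}N_{i-1}(s_i-1)\,dr.$$

In the integrand, delete from $N_{i-1}$ the factors $s_j$ with $\rho_j\le r$. This cannot increase the sum, which now telescopes to $\prod_{\rho_i>r}s_i-1$. If the levels are non-increasing, no factor is deleted. □

A *surcharge* of a subgoal $A$ is a pair $(F,w)$, where $\emptyset\neq F\subseteq var(A)$ and $w\ge0$ is an integer. It adds $w$ to the cost of a call in which all variables of $F$ are free.

**Lemma 6** *Suppose that each subgoal $A$ is given integers $s_A\ge1$ and $u_A\ge0$, and at most $2\ell$ surcharges. In polynomial time one can build an exact instance in which every call of $A$ has $s_A$ solutions, and costs $u_A$ plus the applicable surcharges plus an overhead $o_A$, where $0<o_A\le(2\ell+4)s_A$.*

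**Proof:** We first build a goal $fail_w$ that fails after exactly $w\ge1$ unifications. Let $fail_1$ be `no(1)`, where `no` has the single clause `no(0)`. A new predicate with one clause, whose body is $fail_w$, costs $w+1$. With two copies of that clause it costs $2w+2$. Thus $O(1+\log w)$ clauses suffice.

Next we build a goal $gen_s$ with $s$ solutions. Let $gen_1$ be a fact. Define $gen_{2s}$ by two clauses with body $gen_s$, and $gen_{2s+1}$ by two such clauses and a fact. By induction, $gen_s$ costs at most $3s-2$.

The predicate $p$ of $A$ receives the clauses

$$p(0,\dots,0)\leftarrow gen_{s_A}.\qquad\qquad p(0,\dots,0)\leftarrow fail_{u_A+1}.$$

For each surcharge $(F,w)$ with $w\ge1$, it also receives a clause with body $fail_w$. The head of this clause has 1 in the positions of $F$ and 0 elsewhere.

Every solution binds all arguments to 0. Hence the head of a surcharge clause unifies with a call exactly when all of $F$ is free. The overhead is positive and at most $(2\ell+2)+(3s_A-2)+1$. □

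For such instances put

$$\Lambda=n(2\ell+4)\prod_A s_A.$$

Then $\sum_iN_{i-1}o_i\le\Lambda$ in every ordering.

We use surcharges in two ways. One surcharge gives a subgoal a high integer level when a chosen variable is free, and a lower one when it is bound. A surcharge of $|\theta|$ is a *penalty*: since all $N_i\ge1$, an ordering that pays it costs more than $\theta$.

### 4.3 Bodies with a Large Binder Set

**Theorem 2** *There is a reduction that produces exact instances and has, for every body, a layout of capacity at least $\gamma/6$.*

**Proof:** *The layout.* Take an ordering $\vec O$ that begins with $\gamma$ binders. For each such binder $B$, choose a shared variable $X_B$ that first occurs in $B$. The *partner* of $B$ is the second subgoal of $\vec O$ that contains $X_B$.

Going from right to left, color the subgoals with two colors so that each of these binders differs from its partner. At least $\gamma/2$ of the binders have the same color; call them *selected*. The partner of a selected subgoal is not selected.

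Group the selected subgoals by their partners and form disjoint pairs as follows.

- If a group consists of one subgoal $B$, pair $B$ with its partner. The *trigger* of both is $X_B$.
- If a group has $g\ge2$ members, form $\lfloor g/2\rfloor\ge g/3$ pairs inside it. The trigger of each paired member $B$ is $X_B$.

This gives $m\ge\gamma/6$ pairs $\{P_j,Q_j\}$. In any ordering, a member of a pair is *early* if its trigger is free when it is called.

*The instance.* For each selected and paired $B$, penalize every subgoal other than $B$ and its partner for binding $X_B$. For each pair $\{B,B'\}$ of the second kind, penalize the common partner for binding both $X_B$ and $X_{B'}$. An ordering without penalties then has at least one early member in each pair.

Give $P_j$ exactly $w_j$ solutions, $Q_j$ exactly $w_j^2$ solutions, and unpaired subgoals one solution. Early subgoals have level $r_0=\Lambda(t^2+1)$. When not early, $Q_j$ has level $\Lambda$ and $P_j$ has level 0. Put

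$$\Pi=\prod_jw_j,\qquad \theta=2t\Lambda\Pi^2-r_0+\Lambda.$$

*A cheap ordering gives a solution.* An ordering of cost at most $\theta$ pays no penalty. Let $Z$ be the product of the $w_j$ for which $P_j$ is early. The product of the $s$-values of the early subgoals is at least $Z(\Pi/Z)^2$. Over all subgoals of positive level, this product is $\Pi^2Z$. Hence

$$Area+r_0\ \ge\ \Lambda\Pi^2\,(t^2/Z+Z), \tag{4}$$

with equality if each pair has exactly one early member. If $Z\ne t$, then Equation 3 and $Z\le\Pi$ give $Area\ge\theta$, contradicting Lemma 5. Thus $Z=t$.

*A solution gives a cheap ordering.* Let $t=\prod_{j\in J}w_j$. In $\vec O$, move to the end first the $Q_j$ with $j\in J$, and then the $P_j$ with $j\notin J$.

For each selected and paired $B$, either $B$ or its partner stays in place. So $X_B$ is bound by $B$ if $B$ stays, and by its partner otherwise. It follows that no penalty is paid and that the early members are exactly those that stayed.

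Assign level $r_0$ to the unpaired subgoals. The levels are then non-increasing, and Equation 4 is an equality with $Z=t$. By Lemma 5, $Cost\le Area+\Lambda=\theta$. □

### 4.4 Bodies of Bounded Arity

Theorem 2 uses each binder for only one binary choice. When a variable occurs in many subgoals, the choice of its binder should encode many items at once. We first isolate such choices from one another.

**Lemma 7** *Suppose that each subgoal has at most $a$ shared variables, where $a\ge1$. There are disjoint groups of subgoals, each with its own shared variable, such that every member contains the variable of its group and that of no other group. The groups come in twins, both groups of the $i$-th twin have at least $2^{b_i}$ members for an integer $b_i\ge1$, and*

$$\sum_i b_i\ \ge\ \frac{\log\beta}{48a}-\frac{\log n}{2}.$$

**Proof:** Put each shared variable into a set $W$ independently with probability $1/(4a)$. For $X\in W$, let $\mathcal G_X$ consist of the subgoals whose only variable from $W$ is $X$. Put $b_X=\lfloor\log|\mathcal G_X|\rfloor$, with $b_X=0$ if $X\notin W$ or $\mathcal G_X$ is empty.

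Given $X\in W$, each subgoal containing $X$ is missing from $\mathcal G_X$ with probability at most $1/4$. By Markov's inequality, $|\mathcal G_X|>d_X/2$ with probability at least $1/2$. In that case $b_X\ge1$ and

$$d_X+1\le2|\mathcal G_X|<2^{b_X+2}\le2^{3b_X}.$$

Thus the expectation of $b_X$ is at least $\log(d_X+1)/(24a)$. By Equation 2, some $W$ satisfies $\sum_Xb_X\ge(\log\beta)/(24a)$.

Sort the groups with $b_X\ge1$ by decreasing $b_X$. Twin the first with the second, the third with the fourth, and so on, dropping a leftover group. Give each twin the smaller of its two values. Twice the sum of these values is at least $\sum_Xb_X-\max_Xb_X$, and $\max_Xb_X\le\log n$. □

**Theorem 3** *There is a reduction that produces exact instances and has, for every body with at most $a\ge1$ shared variables per subgoal, a layout of capacity at least $(\log\beta)/(48a)-(\log n)/2$.*

**Proof:** *The layout.* Take the $k$ twins of Lemma 7, with $m=\sum_ib_i$. We may assume $k\ge1$. Call one group of each twin *left* and the other *right*.

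*The instance.* Split the items into blocks of sizes $b_1,\dots,b_k$. In each group of the $i$-th twin, assign a subset of block $i$ to every member, using every subset at least once. The *label* $z_A$ of a member $A$ is the product of its subset. Put

$$\Pi=\prod_jw_j,\qquad D=n\Pi^2,\qquad \Psi=2Dt+n\Pi,\qquad K=\Pi\Psi.$$

A left member has $s_A=K/z_A$ solutions, a right member has $s_A=Kz_A$ solutions, and every other subgoal has one. These are integers. A subgoal outside the groups has level 0 and is penalized for binding a group variable.

Let $y_1<\dots<y_q$ be the distinct labels, and put $y_0=0$. Let $E_j$ be the product of $s_A$ over all left members with $z_A\le y_j$. Define $r_0>r_1>\dots>r_{q+1}=0$ by

$$r_j-r_{j+1}=\frac{\Lambda\lambda_j}{E_j},\qquad \lambda_0=Dt^2,\quad\lambda_q=D,\quad\lambda_j=1\ \ (0<j<q).$$

These are integers, since $E_j$ divides $\Lambda$. A member with label $y_j$ has the following level.

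| | Group variable free | Group variable bound |
|---|---|---|
| Left member | $r_0$ | $r_j$ |
| Right member | $r_j$ | $0$ |

The threshold is $\theta=\Lambda K^k\Psi-r_0$.

*The area.* In an ordering without penalties, each group variable is bound by a member of its group, called the *leader*. Let $Z$ and $Z'$ be the products of the labels of the left and right leaders, respectively. Each is the product of a subset of the items.

For $r_{j+1}\le r<r_j$, the subgoals of level greater than $r$ are the left leaders, the left members with label at most $y_j$, and the right leaders with label at most $y_j$. The product of their $s$-values is $E_jH_j$, where

$$H_j=\prod_{\substack{A\text{ left leader}\\ z_A>y_j}}\frac K{z_A}\ \ \prod_{\substack{A\text{ right leader}\\ z_A\le y_j}}Kz_A.$$

In particular, $H_0=K^k/Z$ and $H_q=K^kZ'$. Therefore $Area+r_0=\Lambda K^k\Phi$, where

$$\Phi=D\Big(\frac{t^2}Z+Z'\Big)+\sum_{0<j<q}\frac{H_j}{K^k}.$$

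*A cheap ordering gives a solution.* If the cost is at most $\theta$, then no penalty is paid and $\Phi<\Psi$ by Lemma 5. No $H_j$ has more than $k$ factors, for otherwise $\Phi\ge K/\Pi=\Psi$.

Consequently, for every $j$, there are at most as many right leaders as left leaders with label at most $y_j$. So the $i$-th smallest label of a right leader is at least the $i$-th smallest label of a left leader, and $Z'\ge Z$. If $Z\ne t$, Equation 3 now gives $\Phi\ge D(2t+1/\Pi)=\Psi$. Hence $Z=t$.

*A solution gives a cheap ordering.* In both groups of each twin, choose as leader a member whose subset is the part of the solution in that block. Then $Z=Z'=t$. Twin leaders have equal labels, so each $H_j$ has exactly $k$ factors. Thus $H_j\le K^k\Pi$, and

$$\Phi\le2Dt+(n-1)\Pi\le\Psi-1.$$

Arrange all subgoals in non-increasing order of their intended levels. Each leader has a strictly higher level than every other subgoal containing its group variable, so the intended levels are the actual ones. By Lemma 5, $Cost\le Area+\Lambda\le\theta$. □

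### 4.5 Arbitrary Bodies

Without a bound on the arity, Lemma 7 is too weak. We replace it by a statement about arbitrary set families, proved in Appendix A.

**Lemma 8** *Let $\mathcal F$ be a non-empty family of $k$-element subsets of $\mathcal S$. There are an integer $m\ge\frac16\log|\mathcal F|-k$ and a map $h:\mathcal S\to\{0,1\}^m$ such that every $x\in\{0,1\}^m$ equals $\sum_{A\in\mathcal B}h(A)$ for some $\mathcal B\in\mathcal F$. The sum is taken over the integers.*

**Theorem 4** *There is a reduction, whose instances need not be exact, that has for every body a layout of capacity at least $(\log\beta-7\gamma-1)/6$.*

**Proof:** *The layout.* Call a binder set *complete* if its members contain all the shared variables. Every binder set extends to a complete one. If $\kappa_k$ complete binder sets have size $k$, it follows that $\beta\le\sum_{k\le\gamma}2^k\kappa_k$. Hence $\kappa_k\ge\beta/2^{\gamma+1}$ for some $k\le\gamma$.

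Apply Lemma 8 to these sets. The map $h$ is the layout. Its capacity $m$ is as claimed, and $m\le n$ because $2^m\le\kappa_k$.

*The instance.* Put

$$z_A=\prod_jw_j^{h(A)_j},\qquad\Pi=\prod_Az_A,\qquad\Lambda=n\Pi^2.$$

As a binder, $A$ has $z_A$ solutions and level $r_0=\Lambda(t^2+\Pi^2)$. As a follower, it has $z_A^2$ solutions and level $\Lambda t^2$. The binding pattern determines which case applies. All overheads are 1, so again $\sum_iN_{i-1}o_i\le\Lambda$. The threshold is $\theta=2t\Lambda\Pi^2-r_0+\Lambda$.

*Correctness.* In any ordering, let $Z$ be the product of $z_A$ over the binders. The product of all $s$-values is $\Pi^2/Z$, so

$$Area+r_0=\Lambda\Pi^2\,(Z+t^2/Z).$$

If the cost is at most $\theta$, then Lemma 5, Equation 3 and $Z\le\Pi$ force $Z=t$. Thus $t$ is a product of items, possibly with repetitions, and the problem is solvable.

Conversely, let $x$ be the incidence vector of a solution. Choose a complete binder set whose $h$-values sum to $x$. Place it first, in an order that makes all its members binders. All remaining subgoals are then followers. The levels are non-increasing and $Z=t$, so the cost is at most $\theta$. □

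## 5. Complexity Analysis

We now turn capacities into running times. The *ETH* states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $C$ clauses cannot be decided in time $O(2^{\delta C})$. This is equivalent to the usual formulation in terms of variables (Impagliazzo, Paturi, & Zane, 2001).

By the *non-uniform ETH* we mean the following stronger statement: for some $\delta>0$ and all sufficiently large $C$, every Boolean circuit for this problem has at least $2^{\delta C}$ gates. We use it because an arbitrary class of bodies may be hard to generate, or may skip most sizes.

Fix a polynomial in $\ell$ that bounds the length of the instances obtained by applying our reductions to the problems of Lemma 4. For a deterministic ordering algorithm, let $T(\mathcal S)$ be its worst-case time on instances with body $\mathcal S$ and at most this length.

**Theorem 5** *Assume the non-uniform ETH. There is a constant $\varepsilon>0$ for which the following bounds hold for all bodies with $\beta>1$. The constants hidden by $\Omega$ depend on the algorithm but not on the body.*

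1. *Every algorithm that finds minimal orderings of all instances satisfies $T(\mathcal S)+\ell=\Omega(\beta^{\varepsilon})$.*
2. *If both correctness and running time are considered only on exact instances, then*
$$T(\mathcal S)+\ell=\Omega\big(\beta^{\,\varepsilon/\min\{a,\ d,\ \log(n+1)\}}\big),$$
*where $a=\max_A|var(A)|$ and $d=\max_Xd_X$.*

**Proof:** Fix a body and a layout of capacity $m$. Given a formula with $\lfloor m/13\rfloor$ clauses, apply Lemma 4, pad to $m$ items, and apply the reduction. Run the ordering algorithm and compare the cost of its answer with $\theta$. This decides satisfiability.

With the body and layout built in, this computation has a circuit of size $O((T(\mathcal S)+\ell)^{e})$, for an absolute constant $e$. Hence, for some constant $0<\eta\le1$,

$$T(\mathcal S)+\ell=\Omega(2^{\eta m}). \tag{5}$$

For Part 1, let $m$ be the larger of the capacities in Theorems 2 and 4. Since $\gamma\ge1$, we have $m\ge1$. Thus

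$$\log\beta\le6m+7\gamma+1\le49m,$$

and Equation 5 gives the claim.

For Part 2, Equation 2 gives $\gamma\ge\log\beta/\log(n+1)$. We also have $\gamma\ge(\log\beta)/d$. To see this, start with the $n'$ subgoals that have a shared variable. Repeatedly pick a remaining subgoal and one of its shared variables, and delete all subgoals containing that variable. At least $n'/d$ subgoals are picked, and in reverse order they are all binders. On the other hand, $\beta\le2^{n'}$. Theorem 2 and Equation 5 now give the bounds in terms of $d$ and $\log(n+1)$.

Finally, Theorem 3 and Equation 5 give $T(\mathcal S)+\ell=\Omega(\beta^{\eta/(48a)}/\sqrt n)$. Multiplying by the inequality $T(\mathcal S)+\ell\ge n$ and taking square roots gives $T(\mathcal S)+\ell=\Omega(\beta^{\eta/(96a)})$. □

**Corollary 1** *Assume the non-uniform ETH, and let $\mathcal K$ be any class of bodies. Minimal orderings of instances with bodies in $\mathcal K$ can be found in polynomial time iff $\beta\le\ell^{O(1)}$ on $\mathcal K$. If $a$ or $d$ is bounded on $\mathcal K$, the same criterion holds for exact instances.*

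**Proof:** Sufficiency follows from Theorem 1, as all numbers computed there have polynomial length. Necessity follows from Theorem 5. □

For explicit families of bodies, the layouts are easy to construct and the ordinary hypotheses suffice.

**Corollary 2** *Consider exact instances of length $L$ whose subgoals are unary.*

1. *Finding a minimal ordering is NP-hard even if every variable occurs exactly twice. Under the ETH, this case cannot be solved in time $2^{o(n)}L^{O(1)}$.*
2. *Under the ETH, instances with $v$ shared variables cannot be solved in time $f(v)L^{o(v)}$, for any function $f$.*

**Proof:** Start from a problem of Lemma 4 with $m=13C$ items. For Part 1, apply the reduction of Theorem 3 to $2m$ groups of two unary subgoals.

For Part 2, suppose that the time is $f(v)L^{g(v)}$, where $1\le g(v)=o(v)$. Fix $k$ and use $v=2k$ groups of $2^{\lceil m/k\rceil}$ unary subgoals, padding the items as needed. The instance is built in time $(km2^{m/k})^{O(1)}$, with an absolute exponent. Satisfiability is then decided in time $2^{O(Cg(2k)/k)}$ times a polynomial in $C$. For a large enough constant $k$, this contradicts the ETH. □

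## 6. Discussion

We close with the scope of the results and the origins of the techniques.

### 6.1 Practical Issues

Corollary 2 shows that a sparse dependence graph does not by itself make ordering easy. In the other direction, Theorem 1 shows that dense dependencies are harmless when there are few binder sets. For a small fixed $v$, however, the DAC bound is better than the $O(n^{2v+2})$ bound that Theorem 1 provides. Our bounds match only up to a constant factor in the exponent.

The reductions use large numbers and small relative differences in cost, so they say nothing about approximation. In addition, the estimates of Theorem 4 give a total number of solutions that depends on the ordering. Separately learned estimates can behave this way, but exact values cannot. Theorems 2 and 3 do not have this limitation.

### 6.2 Relationship to Other Works

The aim of proving a lower bound for every class of structures comes from the work of Grohe (2007) and Marx (2010) on constraint satisfaction. Their results concern evaluating a conjunction, while ours concern choosing its order.

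Balancing two products, as in Equation 3, is the device behind the hardness of planning cross products (Scheufele & Moerkotte, 1997; Ottavy et al., 2026). Lemma 5 is a multiplicative analogue of the two-dimensional Gantt charts used in scheduling (Goemans & Williamson, 2000).

The conclusion of Lemma 8 has the same form as the variants of Sauer's lemma that Ajtai (1998) and Micciancio (2001) developed for lattice problems. Their maps can be sampled efficiently. We need only existence, but we need a dimension proportional to $\log|\mathcal F|$.

### 6.3 Conclusions

In the binding-pattern model, and under the non-uniform ETH, the number of binder sets determines the complexity of ordering each body up to a polynomial. For exact instances we proved this when either the arity or the number of occurrences is bounded. When both are unbounded, our lower bound for exact instances may lose a factor of $\log(n+1)$ in the exponent. We leave open whether this loss can be removed, and whether $\beta^2$ can be replaced by $\beta$ in Theorem 1.

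## Appendix A. Proof of Lemma 8

The case $k=0$ is trivial, so let $k\ge1$. The first step below is color-coding (Alon, Yuster, & Zwick, 1995). The second adapts the counting argument for order shattering (Anstee, Rónyai, & Sali, 2002).

**Step 1: From sets to tuples.** Color $\mathcal S$ randomly with $k$ colors. A given $k$-set receives all colors with probability $k!/k^k\ge4^{-k}$. Fix a coloring for which at least $4^{-k}|\mathcal F|$ members of $\mathcal F$ do so. Listing each of these members by color gives a set $\mathcal G$ of $k$-tuples.

**Step 2: Finding a regular tree.** For an element $A$, let $\mathcal G_A$ be the set of tails of the tuples in $\mathcal G$ that begin with $A$. Define *profiles* recursively: a vector $(d_1,\dots,d_k)$ of positive integers is a profile of $\mathcal G$ if $(d_2,\dots,d_k)$ is a profile of $\mathcal G_A$ for at least $d_1$ elements $A$. In length zero, the set containing the empty tuple has the empty profile, and the empty set has no profile.

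A vector that is a profile of exactly $g$ sets $\mathcal G_A$ extends to exactly $g$ profiles of $\mathcal G$. By induction, $\mathcal G$ therefore has $\sum_A|\mathcal G_A|=|\mathcal G|$ profiles.

Choose a profile that maximizes $\mu=\sum_i\lfloor\log d_i\rfloor$. Since $\sum_{d\ge1}4^{-\lfloor\log d\rfloor}=2$, summing $\prod_i4^{-\lfloor\log d_i\rfloor}$ over all profiles gives $|\mathcal G|4^{-\mu}\le2^k$. Thus

$$\mu\ge\tfrac12\big(\log|\mathcal F|-3k\big).$$

**Step 3: From tuples to strings.** Let $b_i=\lfloor\log d_i\rfloor$ for the chosen profile. Give each element of color $i$ an independent random string of $b_i$ bits. By concatenation, each tuple spells a string of $\mu$ bits.

Fix a target string, and try to spell it one coordinate at a time. At coordinate $i$, at least $d_i\ge2^{b_i}$ elements allow us to continue with profile $(d_{i+1},\dots,d_k)$. Their strings are independent of the earlier choices, which involved other colors. One of them has the required string with probability at least

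$$1-(1-2^{-b_i})^{2^{b_i}}>\tfrac12.$$

So each target is spelled by some tuple with probability at least $2^{-k}$. Fix the random strings so that the set $\mathcal Y$ of spelled strings has at least $2^{\mu-k}$ members.

**Step 4: Extracting a cube.** Let $I$ be a largest set of bit positions on which $\mathcal Y$ exhibits all possible patterns, and let $m=|I|$. The lemma of Sauer (1972) and Shelah (1972) states that $|\mathcal Y|\le\sum_{i\le m}\binom\mu i$. Hence

$$2^{\mu-k}\le\sum_{i\le m}\binom\mu i\le4^m\,(5/4)^\mu\le2^{2m+\mu/3}.$$

It follows that $m\ge\mu/3-k/2\ge\frac16\log|\mathcal F|-k$.

For an element $A$ of color $i$, write its string in the $i$-th block of a $\mu$-bit vector, with zeros elsewhere. Let $h(A)$ be the restriction of this vector to $I$. The sum of $h$ over a tuple of $\mathcal G$ is the restriction to $I$ of the string that the tuple spells. These restrictions include all of $\{0,1\}^m$. □
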